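# Satisfiability and the running time of exact and approximate algorithms for the maximum k-club problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We relate the time needed for the maximum $k$-club problem on $n$ vertices, for any fixed $k\ge 2$, to the time needed for satisfiability, with no loss in the exponent. All algorithms may be randomized. An algorithm with approximation ratio $n^{\rho}$, where $\rho<\lceil k/2\rceil/k$, and running time $O((3^{1/3}-\varepsilon)^n)$ would decide CNF formulas with $N$ variables and $N^{1+\delta}$ clauses of arbitrary length in time $O((2-\varepsilon')^N)$, for some $\delta,\varepsilon'>0$. Time $3^{n/3}n^{O(1)}$ suffices for an exact solution. If 3-SAT with $M$ clauses cannot be solved in time $2^{O(M^{1-\varepsilon})}$ for any $\varepsilon>0$, we also obtain an abrupt threshold for even $k$ and for $k=3$: the known polynomial-time ratio cannot be improved by a certain power of $\log n$ in time $2^{O(n^{1-\varepsilon})}$.

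## 1. Introduction

This article studies how much time is needed to solve the maximum $k$-club problem (M$k$CP), exactly or approximately. Let $G=(V,E)$ be an undirected graph with $n$ vertices. A set $S\subseteq V$ is a *$k$-club* if any two of its vertices are linked in the induced subgraph $G[S]$ by a chain (a simple path) of at most $k$ edges. The M$k$CP asks for a $k$-club of the largest possible size $\omega_k(G)$. Throughout, $k\ge2$ is fixed, logarithms are binary, and algorithms may be randomized, with error probability at most $1/3$. An algorithm has *ratio* $f(n)$ if it returns a $k$-club with at least $\omega_k(G)/f(n)$ vertices.

Bourjolly, Laporte and Pesant [6] proved the problem NP-hard and solved it by a branch-and-bound algorithm built on their DROP heuristic [5]. Chang et al. [8] obtained a running time of $O(1.62^n)$. Hartung, Komusiewicz and Nichterlein [9] showed that finding a 2-club of size at least $t$ in time $(2-\varepsilon)^{n-t}n^{O(1)}$ would give a faster algorithm for satisfiability. This is the closest earlier lower bound, but it concerns the number of deleted vertices rather than $n$.

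For approximation, Asahiro, Miyano and Samizo [2] showed that a largest ball of radius $\lfloor k/2\rfloor$ gives ratio $n^{1/2}$ for even $k$ and $n^{2/3}$ for odd $k$. They also showed that ratio $n^{1/2-\varepsilon}$ is NP-hard to achieve. NP-hardness leaves room for large savings in time. For the maximum clique problem, ratio $n^\rho$ is reached in time $2^{O(n^{1-\rho})}$, for $0<\rho<1$, by splitting $V$ into parts and solving each part exactly. We show that, under the assumptions below, the M$k$CP has no such trade-off.

Our main result compares three exponents.

- Let $e_k(\rho)$ be the infimum of the numbers $e$ such that ratio $n^\rho$ can be achieved in time $O(2^{en})$. Thus $e_k(0)$ refers to exact algorithms.
- Let $\alpha$ be the infimum of the numbers $a$ such that, for some $\delta>0$, satisfiability of CNF formulas with $N$ variables and at most $N^{1+\delta}$ clauses of arbitrary length can be decided in time $O(2^{aN})$.
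- Let $\beta$ be the infimum of the numbers $b$ such that satisfiability of Boolean circuits with $N$ inputs and size $s$ can be decided in time $2^{bN}s^{O(1)}$.

Clearly $0\le\alpha\le\beta\le1$. We prove, without any complexity assumption, that

$$
\frac{\log 3}{3}\,\alpha\ \le\ e_k(\rho)\ \le\ e_k(0)\ \le\ \frac{\log 3}{3}\,\beta
\qquad\text{for }0\le\rho<\frac{\lceil k/2\rceil}{k}. \tag{1}
$$

We know of no algorithm showing that $\alpha<1$. The classical bound for $M$ clauses is $2^{N(1-1/O(\log(M/N)))}$ up to a polynomial factor [7], which is $2^{N-o(N)}$ when $M=N^{1+\delta}$. If $\alpha=1$, then (1) says that the best base is exactly $3^{1/3}\approx1.442$, both for exact algorithms and for every ratio in the stated range.

Subexponential algorithms for 3-SAT have recently been reported (see [12,13]), so we assume neither the exponential time hypothesis nor its strong form. Such algorithms carry over to the clique and stable set problems [11]. By (1), the M$k$CP can have one only if $\alpha=0$.

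Our second result uses the randomized form of the weaker hypothesis SH of [12]: for no $\varepsilon>0$ can 3-SAT with $M$ clauses be solved in time $2^{O(M^{1-\varepsilon})}$. Under this assumption, there is a constant $c'$ such that ratio $n^{\lceil k/2\rceil/k}/\log^{c'} n$ cannot be achieved in time $2^{O(n^{1-\varepsilon})}$. For even $k$ and for $k=3$, the same ratio without the logarithmic factor is achieved in polynomial time.

For odd $k$, a polynomial-time ratio of $O(n^{1/2})$ is stated in [1]. That guarantee is incompatible with Proposition 1 below unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and we do not use it. For $k=3$, at least, the neighborhood of a vertex or an edge cannot provide it, since there are undirected de Bruijn graphs of diameter 3 and maximum degree $O(n^{1/3})$.

The lower bounds are the main contribution. Section 2 turns a system of clauses into a graph with almost no additional vertices. Section 3 formulates satisfiability as such a system. Section 4 gives the short argument for the upper bound, and Section 5 assembles the results.

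## 2. Complexity analysis

A *system* consists of a set $L$ of $\ell$ *literals*, a partition of $L$ into *domains* of at most three literals, and a list of nonempty subsets of $L$ called *clauses*. No clause may contain two literals of the same domain. A *solution* is a subset of $L$ that has exactly one literal in each domain and meets every clause. The system is *$\Lambda$-bounded* if every clause has at most $\Lambda$ literals and every literal lies in at most $\Lambda$ clauses.

In this section we are given a $\Lambda$-bounded system, where $\Lambda$ is an integer with $\log\ell\le\Lambda\le\ell^{\kappa}$. We write $\Lambda^{O(1)}$ for a quantity bounded by a power of $\Lambda$ whose exponent depends only on $k$. Finitely many such quantities occur, and we choose $\kappa=\kappa(k)>0$ so small that each is $o(\ell^{1/k})$. We assume that $\ell$ is large, and *with high probability* means with probability $1-o(1)$ as $\ell\to\infty$. Put

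$$
r=\lfloor k/2\rfloor,\qquad m=\lceil \ell/\Lambda\rceil,\qquad n=\ell+m,\qquad \eta=\Lambda^{-13k},\qquad K=\Lambda^2/\eta^2 .
$$

Note that $\Lambda\le n/m\le\Lambda+1$.

The graph will have vertex set $V=L\cup W$, where $W$ is a set of $m$ new vertices. There are too few vertices to give one to each clause, so a clause will be represented by a *pair* of vertices of $W$. Further pairs will force a $k$-club containing $\eta m$ vertices of $W$ to contain all of $W$. Edges are replaced by chains as in [6], and vertices are forced into a club by making them indispensable to a pair, as in [10].

We first build a sparse graph $F$. For each $w\in W$, append to the list of clauses $K$ copies of the *guard clause* $\{w\}$. For each clause $Z$, original or guard, create two vertices called its *poles*. Link each of them to each $z\in Z$ by a new chain of $r$ edges. The poles and the inner vertices of these chains are *temporary*. Their number $x_0$ satisfies

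$$
x_0\le 2r(\Lambda\ell+Km)=\Lambda^{O(1)}m .
$$

*Mark* the pair of poles of every clause, and every pair of literals with a common domain. Denote by $F^+$ the graph $F$ with the marked pairs added as edges.

Now eliminate the temporary vertices one at a time, treating the two poles of a clause consecutively. When $x$ is treated, call $w\in W$ *eligible* if it has absorbed fewer than $\lceil 4x_0/(\eta m)\rceil$ temporary vertices and its distance from $x$ in the current graph $F^+$ exceeds $k+1$. Choose an eligible $w$ uniformly at random and merge $x$ into it. The vertex $w$ inherits the edges and marked pairs of $x$, and its role as a pole, if any. No loops or parallel edges arise.

The limit on absorption keeps all degrees in $F^+$ at most $\Lambda^{O(1)}$, and it excludes at most $\eta m/4$ vertices. The distance condition excludes at most $\Lambda^{O(1)}\le\eta m/4$ vertices. Hence

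$$
\text{at every step, at most }\eta m/2\text{ vertices of }W\text{ are not eligible.} \tag{2}
$$

The final graph $F$ has vertex set $V$, and we make three observations about it.

1. The maximum degree of $F^+$ is $\Lambda^{O(1)}$, and every edge of $F$ has an end in $W$.
2. No chain of $F$ of length at most $k$ links two literals of the same domain.
3. Every chain of $F$ of length at most $k$ between the poles of a clause $Z$ meets $Z$. For each $z\in Z$, there is such a chain with all its vertices in $W\cup\{z\}$.

The second part of observation 1 holds because every edge initially has a temporary end.

For observations 2 and 3, note that the initial graph is a bipartite graph, with sides $V$ and the set of poles, in which each edge has been replaced by a chain of length $r$. A chain linking a marked pair therefore has length divisible by $2r$. Since $4r>k$, and no clause contains two literals of one domain, the only such chains of length at most $k$ run from a pole of $Z$ through some $z\in Z$ to the other pole. These chains survive the mergers.

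No merger creates another such chain. Together with its marked pair, the chain would form a new cycle of length at most $k+1$ in $F^+$. Before the merger of $x$ and $w$, the edges of that cycle would have formed a chain from $x$ to $w$, contrary to eligibility.

**Lemma 1.** *With high probability, for every $T\subseteq W$ with $\eta m\le|T|<m$, some guard clause $\{w\}$ with $w\notin T$ has both poles in $T$.*

**Proof.** Fix $T$ and let $j=m-|T|$. By (2), each temporary vertex is merged into $T$ with probability at least $\eta/2$, whatever the earlier choices. Each clause thus has both poles in $T$ with conditional probability at least $\eta^2/4$. There are $Kj$ relevant guard clauses, so $T$ fails with probability at most

$$
(1-\eta^2/4)^{Kj}\le e^{-\Lambda^2j/4}.
$$

Finally, $\sum_{j\ge1}m^je^{-\Lambda^2j/4}=o(1)$. □

We next add random edges that link the unmarked pairs without affecting the marked ones. Their density is within a factor $\Lambda^{O(1)}$ of the threshold for diameter $k$ in a random graph [4]. Put

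$$
p=1/\lceil m^{1-1/k}\rceil,\qquad q=\Lambda^2p,\qquad \Delta=2nq .
$$

Then

$$
1-o(1)\le m^{k-1}p^k\le1,\qquad n\le\Delta^k\le\Lambda^{3k}n,\qquad q=o(1). \tag{3}
$$

Start with $G_0=F$ and perform rounds $t=1,\dots,\Lambda^2$. In round $t$, draw a set $R_t$ containing each pair of vertices with at least one end in $W$ independently with probability $p$. *Reject* an edge of $R_t$ if it lies on a chain of $G_{t-1}\cup R_t$ of length at most $k$ that links a marked pair. Obtain $G_t$ by adding the other edges of $R_t$ to $G_{t-1}$.

Let $G$ be the last graph and let $R=\bigcup_tR_t$. The whole construction takes polynomial time. Observation 4 below always holds, and observations 5 and 6 hold with high probability.

4. Every chain of $G$ of length at most $k$ linking a marked pair is a chain of $F$.
5. The maximum degree of $F\cup R$ is at most $\Delta$.
6. Whenever $H\subseteq U\subseteq V$ and $|H|\le1/q$, at most $\Lambda|U|$ edges of $R$ lie inside $U$ and meet $H$.

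Observation 4 follows by induction on $t$. Pairs belong to $R$ independently, each with probability at most $q$. Observation 5 therefore follows from the Chernoff bound, observation 1 and the inequality $\Delta\ge n^{1/k}$.

For observation 6, there are at most $(2n)^u$ choices of $(H,U)$ with $|U|=u$, and each involves at most $u/q$ pairs. The probability that at least $\Lambda u$ of these pairs lie in $R$ is at most $(e/\Lambda)^{\Lambda u}$. The sum $\sum_{u\ge1}\bigl(2n(e/\Lambda)^\Lambda\bigr)^u$ is $o(1)$.

**Lemma 2.** *With high probability, every unmarked pair of vertices is linked in $G$ by a chain of length $k$ whose inner vertices lie in $W$.*

**Proof.** Fix an unmarked pair $\{x,y\}$ and a round $t$. Condition on any outcome of the earlier choices for which $G_{t-1}$ has maximum degree at most $\Delta$. We show that $G_t$ contains the required chain with probability at least $1/3$.

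A *candidate* is a chain $P=(x,w_1,\dots,w_{k-1},y)$ of the complete graph on $V$ with all $w_i\in W$. There are $(1-o(1))m^{k-1}$ candidates. Two vertices are *close* in a graph $J$ if they are linked by a walk made of at most $k-1$ edges of $J$ and at most one marked pair. A candidate is *clear* in $J$ if none of its inner vertices is close to another of its vertices. Identifying $P$ with its edge set, call it *good* if $P\subseteq R_t$ and $P$ is clear in $G_{t-1}\cup(R_t\setminus P)$.

We claim that no edge of a good candidate $P$ is rejected. Suppose that one lies on a chain $Q$ of $G_{t-1}\cup R_t$, of length at most $k$, linking a marked pair. Since $\{x,y\}$ is unmarked, $Q$ does not contain all $k$ edges of $P$. Hence some inner vertex $w$ of $P$ has exactly one of its two $P$-edges in $Q$.

The chain $Q$ and its marked pair form a cycle, of length two if $Q$ is a single edge. Leave $w$ along this cycle in the direction away from that $P$-edge, and stop at the first vertex of $P$ encountered. This vertex differs from $w$. The walk uses at most $k-1$ edges of $Q$, none of them in $P$, and at most one marked pair. This contradicts the definition of a good candidate and proves the claim.

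Let $Y$ be the number of good candidates. With high probability $J=G_{t-1}\cup R_t$ has maximum degree at most $2\Delta$. In that case, by observation 1 and (3), each vertex is close in $J$ to at most $\Lambda^{O(1)}\Delta^{k-1}=o(m)$ vertices. A fraction $1-o(1)$ of the candidates are then clear in $J$. The event $P\subseteq R_t$ is independent of $R_t\setminus P$, and deleting edges keeps a clear candidate clear. Therefore

$$
\mathbb E\,Y\ \ge\ p^k\sum_P\Pr(P\text{ is clear in }J)\ =\ 1-o(1).
$$

If a candidate $P'$ shares exactly $j$ edges with $P$, where $1\le j\le k-1$, then at least $j$ inner vertices of $P'$ lie on $P$. For a given $P$, there are $O(m^{k-1-j})$ such candidates. By (3),

$$
\mathbb E\,Y^2\ \le\ \sum_{P,P'}p^{|P\cup P'|}\ \le\ 2+\sum_{j=1}^{k-1}O\bigl((mp)^{-j}\bigr)\ =\ 2+o(1).
$$

It follows that $\Pr(Y>0)\ge(\mathbb E\,Y)^2/\mathbb E\,Y^2\ge1/3$.

Thus the probability that observation 5 holds and some unmarked pair fails in every round is at most $n^2(2/3)^{\Lambda^2}=o(1)$. □

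**Lemma 3.** *There is a constant $c=c(k)$ such that, if observations 5 and 6 hold, every $k$-club $S$ of $G$ with $|S|>\Lambda^cn^{r/k}$ satisfies $|S\cap W|\ge\eta m$.*

**Proof.** Let $\sigma=|S|/n$. Let $H$ consist of the $\min\{|S|,\lfloor1/q\rfloor\}$ vertices of largest degree in $R[S]$. Call an edge of $G[S]$ *flat* if it belongs to $R$ and does not meet $H$.

By observation 6, the degrees in $R[S]$ of the vertices of $H$ sum to at most $2\Lambda|S|$. Either $H=S$ or $|H|\ge1/(2q)$. In both cases, the number of flat edges at any vertex is at most

$$
D=4\Lambda q|S|=2\Lambda\sigma\Delta .
$$

Observation 6 also shows that every subgraph of the graph formed by the edges of $R[S]$ meeting $H$ has a vertex of degree at most $2\Lambda$. Removing such vertices one by one orients these edges with outdegrees at most $2\Lambda$. All remaining non-flat edges belong to $F$. Hence the non-flat edges of $G[S]$ can be oriented with outdegrees at most some $A=\Lambda^{O(1)}$.

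Since $S$ is a $k$-club, $G[S]$ has at least $|S|(|S|-1)$ walks of length between 1 and $k$. Each step of a walk is forward, backward or flat, which gives fewer than $3^{k+1}$ patterns. Consider a pattern with $f$ forward, $b$ backward and $j$ flat steps. Reversing the walks exchanges $f$ and $b$, so in counting them we may assume that $b\le f$. The number of walks with this pattern is at most

$$
|S|\,A^f\Delta^b\min\{D,\Delta\}^j .
$$

We bound this quantity using (3).

- If $j=0$, then $b\le r$. The number is at most $|S|A^k\Lambda^{3r}n^{r/k}$, which is at most $|S|^2/\Lambda$ for a suitable $c$.
- If $1\le j\le k-1$, then $b+j\le k-1$, because $b\ge1$ implies $f\ge1$. The number is at most $|S|A^kD\Delta^{k-2}\le|S|^2\Lambda^{O(1)}n^{-1/k}=o(|S|^2)$.
- If $j=k$, the pattern is unique. The number is at most $|S|D^k\le|S|^2\sigma^{k-1}(2\Lambda^4)^k$.

The last pattern must therefore supply at least $|S|^2/2$ walks. This gives

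$$
\sigma\ \ge\ \sigma^{k-1}\ \ge\ \tfrac12(2\Lambda^4)^{-k}\ \ge\ \Lambda^{-5k}.
$$

Every edge of $G$ has an end in $W$, so the first or second vertex of each walk lies in $S\cap W$. Hence $|S|^2/2\le2k|S\cap W|\Delta^k$, and

$$
|S\cap W|\ \ge\ \frac{\sigma^2n}{4k\Lambda^{3k}}\ \ge\ \frac{\eta n}{4k}\ \ge\ \eta m .\qquad\square
$$

**Proposition 1.** *For every $k\ge2$ there are constants $c,\kappa>0$ with the following property. Given a $\Lambda$-bounded system with $\ell$ literals, where $\Lambda$ is an integer and $\log\ell\le\Lambda\le\ell^\kappa$, one can construct in randomized polynomial time a graph $G$ with $n=\ell+\lceil\ell/\Lambda\rceil$ vertices such that, with high probability,*

*(a) $\omega_k(G)\ge n/3$ if the system has a solution;*

*(b) $\omega_k(G)\le\Lambda^cn^{\lfloor k/2\rfloor/k}$ if it has none.*

**Proof.** Assume that observations 5 and 6 and the conclusions of Lemmas 1 and 2 hold.

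(a) Let $I$ be a solution and let $S=I\cup W$, so that $|S|\ge n/3$. By Lemma 2, every unmarked pair in $S$ is at distance at most $k$ in $G[S]$. A marked pair in $S$ consists of the poles of a clause $Z$. As $S$ meets $Z$, observation 3 supplies a chain of length at most $k$ between them in $G[S]$. Thus $S$ is a $k$-club.

(b) Suppose that $S$ is a $k$-club exceeding the stated bound. By Lemma 3, $|S\cap W|\ge\eta m$. If $W\not\subseteq S$, Lemma 1 gives a guard clause $\{w\}$ with $w\notin S$ and both poles in $S$. By observations 3 and 4, every chain of length at most $k$ between these poles contains $w$, which is impossible.

Hence $W\subseteq S$, so $S$ contains the poles of every clause. The same observations show that $S$ meets every clause. By observations 2 and 4, it has at most one literal in each domain. Therefore $S\cap L$ extends to a solution. □

## 3. Formulation

A CNF formula is already a system with two literals per variable. Used directly, this formulation leads only to the base $2^{1/2}$. Reaching $3^{1/3}$ requires three-valued variables. The difficulty is that the condition $x\ne1$ cannot be written as "$x=2$ or $x=3$", since a clause may not contain two literals of one domain.

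We avoid such conditions by prescribing how often each value occurs in small blocks of variables. This adapts Berkowitz's removal of negations from slice functions [3]. We also use Schuler's shortening of clauses [15] and the standard regrouping of variables to change the domain size (see [16]).

**Proposition 2.** *For all $\varepsilon,\theta>0$ there is $\delta>0$ with the following property. Given a CNF formula with $N$ variables and at most $N^{1+\delta}$ clauses, where $N$ is large, one can compute a list of systems in time $O(2^{\varepsilon N})$ such that the formula is satisfiable if and only if one of them has a solution. Each system is $N^\theta$-bounded, and its number of literals satisfies*

$$
N\le\ell\le(1+\varepsilon)\,\frac{3N}{\log3}.
$$

**Proof.** We may assume that $\varepsilon\le1/2$. Choose positive integers $h$ and $t$ such that, with $g=\lfloor h\log3\rfloor$,

$$
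\frac hg\le\frac{1+\varepsilon/2}{\log3},\qquad \frac{2\log(t+1)}{t}\le\frac\varepsilon4 .
$$

The number $\delta$ will be small in terms of $\varepsilon,\theta,h$ and $t$. Let $M\le N^{1+\delta}$ be the number of clauses and let $w=\lceil\sqrt\delta\log N\rceil$. We may assume that no clause mentions a variable twice.

*Step 1: short clauses.* While some clause has more than $w$ literals, select $w$ of them and branch. In one branch, replace the clause by the disjunction of these $w$ literals. In the other, set them all to false and simplify.

A path in the resulting tree has at most $M$ steps of the first kind and at most $N/w$ of the second. The number of leaves is therefore at most

$$
\binom{M+\lfloor N/w\rfloor}{\lfloor N/w\rfloor}\le\bigl(e(1+Mw/N)\bigr)^{N/w}\le2^{(\sqrt\delta+o(1))N}.
$$

At each leaf, at most $Mw/N^{2\delta}=o(N)$ variables occur in more than $N^{2\delta}$ clauses. Branch on all their values. Variables that have been fixed are retained as variables occurring in no clause.

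*Step 2: three values.* Split the Boolean variables into $\lceil N/g\rceil$ groups of at most $g$. Represent each group by $h$ ternary variables, through a surjection from $\{1,2,3\}^h$ onto the assignments of the group. This gives $N'=h\lceil N/g\rceil\le N$ ternary variables.

Each clause now depends on at most $hw$ ternary variables. Replace it by the list of assignments to these variables that falsify it, which we call *forbidden patterns*. Each ternary variable occurs in at most $d=gN^{2\delta}3^{hw}$ patterns.

*Step 3: blocks.* Color the ternary variables greedily so that variables in a common pattern receive different colors. At most $dhw+1$ colors are needed, which is $o(N)$ for small $\delta$. Cut each color class into blocks of size $t$, with at most one smaller block. There are at most $N/t+o(N)$ blocks.

For every block $B$, branch on the choice of nonnegative integers $n_{B,1},n_{B,2},n_{B,3}$ with sum $|B|$. These prescribe how many variables of $B$ take each value. There are at most $(t+1)^{2N/t+o(N)}\le2^{(\varepsilon/4+o(1))N}$ choices in all.

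*Step 4: the system.* The domain of a ternary variable $x$ consists of the literals $(x,1),(x,2),(x,3)$. Thus $\ell=3N'$ lies in the required range. For each block $B$ and value $a$, take the clauses

$$
J\times\{a\},\qquad J\subseteq B,\quad |J|=|B|-n_{B,a}+1. \tag{4}
$$

For each forbidden pattern $(x_1=a_1,\dots,x_j=a_j)$, where $x_i$ lies in block $B_i$, take the clauses

$$
\bigcup_{i=1}^{j}\bigl(J_i\times\{a_i\}\bigr),\qquad J_i\subseteq B_i\setminus\{x_i\},\quad |J_i|=|B_i|-n_{B_i,a_i}. \tag{5}
$$

The blocks $B_i$ are distinct, so no clause contains two literals of one domain. If an empty clause occurs, discard the branch.

Clauses (4) hold if and only if at least $n_{B,a}$ variables of $B$ take the value $a$, for all $B$ and $a$. As the three numbers sum to $|B|$, this means that all the counts are exact.

Suppose that they are. A clause (5) is violated if and only if each $J_i$ is precisely the set of variables of $B_i$ whose value differs from $a_i$. That set avoids $x_i$ if and only if $x_i=a_i$. Hence some clause (5) of a pattern is violated exactly when the pattern occurs. This proves the equivalence.

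Each clause has at most $thw$ literals, and each literal lies in at most $2^t+td\,2^{thw}$ clauses. Both numbers are $N^{O(\sqrt\delta)}$, with an implied constant depending only on $h$ and $t$. For small $\delta$ they are at most $N^\theta$, and the total time $2^{(\sqrt\delta+\varepsilon/4+o(1))N}$ is $O(2^{\varepsilon N})$. □

## 4. Algorithm

The upper bound in (1) comes from a randomized deletion rule in the spirit of DROP [5]. Start with $T=V$ and give each vertex $v$ the weight $w_v=1$. While $T$ is not a $k$-club, take the first pair $u,v$ at distance more than $k$ in $G[T]$. With probability $w_u/(w_u+w_v)$, delete $v$ and transfer its weight to $u$. Otherwise delete $u$ and transfer its weight to $v$. Deleted vertices have weight zero.

**Lemma 4.** *The procedure returns a maximum $k$-club with probability at least $3^{-n/3}$.*

**Proof.** Fix a maximum $k$-club $S$ and let $\Phi=\prod_{v\in S}w_v$. Once $\Phi$ is zero, it remains zero. While it is positive we have $S\subseteq T$, so the selected pair has at most one vertex in $S$. If $u$ is such a vertex, its expected new weight is

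$$
\frac{w_u}{w_u+w_v}\,(w_u+w_v)=w_u .
$$

Each step thus preserves the expectation of $\Phi$, which is initially 1.

At the end, $\Phi>0$ only if $T=S$. The weights sum to $n$, and $w\le3^{w/3}$ for every positive integer $w$, so $\Phi\le3^{n/3}$. Hence $1\le3^{n/3}\Pr(T=S)$. □

Repeating the procedure solves the M$k$CP in time $3^{n/3}n^{O(1)}$ and polynomial space. The repetitions can also be handed to a satisfiability algorithm, by the hashing argument of Paturi and Pudlák [14].

**Proposition 3.** *For every $k\ge2$, $e_k(0)\le\beta(\log3)/3$.*

**Proof.** Implement each random choice with $\lceil3\log n\rceil$ fair bits, which changes its probabilities by at most $n^{-3}$. Each outcome originally has probability at least $1/n$, and there are fewer than $n$ steps. Every run therefore keeps at least a fraction $(1-n^{-2})^n\ge1/2$ of its probability.

For $1\le t\le n$, let $C_t$ be a circuit of polynomial size that reads $Q=n\lceil3\log n\rceil$ bits, runs the procedure, and accepts if the result has at least $t$ vertices. For $t=\omega_k(G)$, it accepts at least a fraction $\mu=3^{-n/3}/2$ of its inputs.

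Put $N=\lceil\log(10/\mu)\rceil=n(\log3)/3+O(1)$, and choose a uniformly random affine map $\varphi:\mathbb F_2^N\to\mathbb F_2^Q$. Its values are uniform and pairwise independent. By Chebyshev's inequality, $C_t\circ\varphi$ is satisfiable with probability at least $9/10$ when $t=\omega_k(G)$.

Test all these circuits, each of which has $N$ inputs. For the largest $t$ whose circuit is satisfiable, recover a satisfying input by fixing its bits one at a time, and run the procedure on its image under $\varphi$. This takes polynomially many satisfiability tests, including the repetitions needed to make their total error negligible. □

## 5. Running times

**Proposition 4.** *For every $k\ge2$ and every $\rho$ with $0\le\rho<\lceil k/2\rceil/k$,*

$$
\frac{\log 3}{3}\,\alpha\ \le\ e_k(\rho)\ \le\ e_k(0)\ \le\ \frac{\log 3}{3}\,\beta .
$$

*In particular, if $\alpha=1$, then $e_k(\rho)=(\log3)/3$ throughout this range.*

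**Proof.** The second inequality is immediate and the third is Proposition 3. For the first, suppose that an algorithm has ratio $n^\rho$ and running time $O(2^{an})$. Take $c$ and $\kappa$ from Proposition 1, and choose $0<\theta\le\kappa$ with

$$
c\theta<1-r/k-\rho .
$$

Fix $\varepsilon>0$ and take $\delta$ from Proposition 2. Given a formula with $N$ variables and at most $N^{1+\delta}$ clauses, compute the list of systems. For each system, apply Proposition 1 with $\Lambda=\lfloor\ell^\theta\rfloor$ and run the algorithm on the resulting graph.

With probability at least $2/3-o(1)$, the club returned has at least $n^{1-\rho}/3$ vertices if the system has a solution, and at most $n^{c\theta+r/k}$ vertices otherwise. For large $n$, the first number exceeds the second. Taking the majority of $O(N)$ independent trials for each system, we decide all the systems correctly with probability at least $2/3$.

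Each graph has at most $(1+\varepsilon+o(1))\,3N/\log3$ vertices. Therefore

$$
\alpha\ \le\ \varepsilon+(1+\varepsilon)\frac{3a}{\log3}.
$$

Letting $\varepsilon$ tend to zero completes the proof. □

**Proposition 5.** *Assume that for no $\varepsilon>0$ can 3-SAT with $M$ clauses be solved by a randomized algorithm in time $2^{O(M^{1-\varepsilon})}$. Then for every $k\ge2$ there is a constant $c'$ such that, for every $\varepsilon>0$, no algorithm for the M$k$CP has ratio $n^{\lceil k/2\rceil/k}/\log^{c'}n$ and running time $2^{O(n^{1-\varepsilon})}$.*

**Proof.** Take a 3-CNF formula with $M$ clauses. Give each occurrence of a variable its own copy, and tie the copies of each repeated variable together by a cycle of implications. The result is a 3-bounded system with domains of size two and $\ell=\Theta(M)$ literals. It has a solution if and only if the formula is satisfiable.

Apply Proposition 1 with $\Lambda=\lceil\log\ell\rceil$, and put $c'=c+1$. In the satisfiable case, an algorithm with the stated ratio returns a club with at least $\frac13n^{r/k}\log^{c+1}n$ vertices. For large $n$, this exceeds the bound $\Lambda^cn^{r/k}$ of the unsatisfiable case. Since $n=O(M)$, a constant number of trials would decide the formula in time $2^{O(M^{1-\varepsilon})}$. □

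For even $k$ and for $k=3$, the threshold $\lceil k/2\rceil/k$ is attained in polynomial time by the method of [2]. Indeed, every ball of radius $r$ is a $k$-club. If the largest has $B$ vertices, then $\omega_k(G)\le B^2$ for even $k$, and $\omega_3(G)\le B^3$. The resulting ratios are $n^{1/2}$ and $n^{2/3}$.

## 6. Conclusion

We have placed the exponent of the M$k$CP between two satisfiability exponents, with the same factor $(\log3)/3$ on both sides. The lower bound holds for every ratio $n^\rho$ with $\rho<\lceil k/2\rceil/k$. Unless exhaustive search can be improved exponentially for CNF formulas with $N^{1+\delta}$ clauses, for some $\delta>0$, no branching rule or bounding procedure brings the worst-case base below $3^{1/3}$. Accepting such a ratio does not lower it either.

The base $3^{1/3}$ is optimal only conditionally, and both the reductions and the algorithm are randomized. For odd $k\ge5$ the lower bounds hold as stated, but we do not claim that $n^{\lceil k/2\rceil/k}$ is the ratio at which the problem becomes easy.

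## References

[1] Y. Asahiro, Y. Doi, E. Miyano, K. Samizo, H. Shimizu, Optimal approximation algorithms for maximum distance-bounded subgraph problems, Algorithmica 80 (2018) 1834–1856.

[2] Y. Asahiro, E. Miyano, K. Samizo, Approximating maximum diameter-bounded subgraphs, in: Proceedings of LATIN 2010, Lecture Notes in Computer Science, vol. 6034, Springer, Berlin, 2010, pp. 615–626.

[3] S.J. Berkowitz, On some relationships between monotone and non-monotone circuit complexity, Technical Report, University of Toronto, 1982.

[4] B. Bollobás, The diameter of random graphs, Transactions of the American Mathematical Society 267 (1981) 41–52.

[5] J.-M. Bourjolly, G. Laporte, G. Pesant, Heuristics for finding k-clubs in an undirected graph, Computers & Operations Research 27 (2000) 559–569.

[6] J.-M. Bourjolly, G. Laporte, G. Pesant, An exact algorithm for the maximum k-club problem in an undirected graph, European Journal of Operational Research 138 (2002) 21–28.

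[7] C. Calabro, R. Impagliazzo, R. Paturi, A duality between clause width and clause density for SAT, in: Proceedings of the 21st IEEE Conference on Computational Complexity, 2006, pp. 252–260.

[8] M.-S. Chang, L.-J. Hung, C.-R. Lin, P.-C. Su, Finding large k-clubs in undirected graphs, Computing 95 (2013) 739–758.

[9] S. Hartung, C. Komusiewicz, A. Nichterlein, Parameterized algorithmics and computational experiments for finding 2-clubs, Journal of Graph Algorithms and Applications 19 (2015) 155–190.

[10] S. Hartung, C. Komusiewicz, A. Nichterlein, O. Suchý, On structural parameterizations for the 2-club problem, Discrete Applied Mathematics 185 (2015) 79–92.

[11] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001) 512–530.

[12] MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch, ETH is dead, long live SH, arXiv:2611.02650, 2026.

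[13] H. Molter, Running-time lower bounds under FPT ≠ W[1], arXiv:2611.26080, 2026.

[14] R. Paturi, P. Pudlák, On the complexity of circuit satisfiability, in: Proceedings of the 42nd ACM Symposium on Theory of Computing, 2010, pp. 241–250.

[15] R. Schuler, An algorithm for the satisfiability problem of formulas in conjunctive normal form, Journal of Algorithms 54 (2005) 40–44.

[16] P. Traxler, The time complexity of constraint satisfaction, in: Proceedings of IWPEC 2008, Lecture Notes in Computer Science, vol. 5018, Springer, Berlin, 2008, pp. 190–201.
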